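\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf Optimizing Server Locations with Sparse Quadratic Surrogates:\\
Dimension-Free Regret without a Compatibility Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

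\begin{abstract}
This paper studies the regret of placing $p$ servers at $N$ candidate sites when the objective is an unknown quadratic with $s$ nonzero coefficients and evaluations are noisy. Hua, Swersey, Xing and Zhang give the bound $\mathcal O(s\sqrt{T\log D})$, with $D\asymp N^2$, under a compatibility assumption on the configurations that their algorithm evaluates. We remove the assumption and the dependence on $D$. Writing $\bar p=\min\{p,N-p\}$ and $b=N/\bar p$, we give an algorithm with regret $\mathcal O(s\sqrt{(b^2+s)T\log(bs)})$ whenever $\bar p\ge100s$ or $b$ is bounded. The factor $\sqrt{b^2+s}$ is at most twice the reciprocal of any achievable compatibility constant. For $s\le b^2$ our rate is minimax optimal up to the logarithm. We also prove that every algorithm can be forced to incur regret $\tilde\Omega(s^{9/8}\sqrt T)$, even when $p=N/2$. An unconditional bound of order $s\sqrt{T\log D}$ is therefore impossible.
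\end{abstract}

\section{Introduction}

The response time of an ambulance fleet depends on where its units wait and on how often they are busy. The hypercube model of \citet{larson74,larson75} computes this response time for one placement. Choosing among the $\binom Np$ placements is much harder, and \citet{hua25} proposed to do so by sequential optimization of a surrogate. Their parametric method, SparBL, applies Thompson sampling to a sparse quadratic with $D=1+N+\binom N2$ coefficients. Its guarantee is a regret of $\mathcal O(s\sqrt{T\log D})$ after $T$ evaluations, where $s$ is the sparsity.

That guarantee supposes that the configurations chosen by the algorithm satisfy a restricted eigenvalue inequality with a fixed constant $\kappa>0$. The difficulty is that a good algorithm spends most of its time near the optimum, and such a design is badly conditioned. We therefore ask what can be guaranteed from sparsity alone. The answer depends on $N$ only through the ratio $b=N/\min\{p,N-p\}$, which is the number of sites per unit when $p\le N/2$.

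Our contributions are the following.
\begin{itemize}
\item[(i).] We give an algorithm, SparSE, with regret $\mathcal O(s\sqrt{(b^2+s)T\log(bs)})$ when $\min\{p,N-p\}\ge100s$ (Theorem~\ref{thm:main}). It needs no compatibility, margin or minimum-signal condition. For bounded $b$ its regret is $\mathcal O(s^{3/2}\sqrt{T\log(2s)})$ for every $s$, however large $N$ is. On each fixed instance its regret is $\mathcal O(\log^2T)$.

\item[(ii).] We show that the factor $\sqrt{b^2+s}$ is already implicit in the compatibility constant, since every design has $\kappa^{-2}\ge b^2+s/4$. We also show that compatibility and sublinear regret can hold together only for a constant objective (Proposition~\ref{prop:comp}).

\item[(iii).] We prove the lower bound $\Omega(sb\sqrt T)$ (Theorem~\ref{thm:low1}). With (i), this determines the minimax regret up to a factor $\sqrt{\log b}$ when $s\le b^2$.

\item[(iv).] We prove the lower bound $\tilde\Omega(s^{9/8}\sqrt T)$, valid even for $b=2$ (Theorem~\ref{thm:low2}). Superlinear growth in $s$ is thus a property of the problem.
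\end{itemize}

Related work is discussed in \S\ref{sec:lit}. In \S\ref{sec:model} we formulate the problem, examine the compatibility assumption and state the lower bounds. In \S\ref{sec:alg} we develop the algorithm and state its guarantee. In \S\ref{sec:conc} we list what remains open. All proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

\subsection{Location Models and Spatial Queues}
The $p$-Median model \citep{hakimi64} ignores congestion, while the hypercube model describes it for fixed locations; see \citet{hua26} for a recent solution method. \citet{hua25} optimize the locations and analyze two surrogates. Their Gaussian process bound involves an information gain of order $2^N$, so only their sparse quadratic bound scales mildly with $N$. We improve that bound. As in their analysis, we take the objective to belong to the surrogate class.

\subsection{Optimization with Polynomial Surrogates}
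Sparse quadratic surrogates were brought into Bayesian optimization by \citet{baptista18}. \citet{doornmalen26} determine the sample complexity of uniformly estimating low-degree polynomials, and sparse polynomials, on the full cube. They do not charge for poor evaluations or impose a cardinality constraint. \citet{quinn26} obtain $T^{2/3}$ approximation regret for adversarial low-degree submodular rewards on matroids. Our benchmark is the exact optimum.

\subsection{Sparse Bandits}
General results for sparse linear bandits give regret $\tilde{\mathcal O}(\sqrt{sDT})$ \citep{abbasi12}, which is linear in $N$ here. \citet{hao20} remove the polynomial dependence on $D$ when a well-conditioned design exists, at the price of either a $T^{2/3}$ rate or a minimum-signal condition. They show that $T^{2/3}$ is unavoidable for some action sets. Rates $\tilde{\mathcal O}(s\sqrt T)$ are known for linear objectives on the ball with noise in the parameter \citep{carpentier12} and on the cube \citep[Chapter~23]{lattimore20}. In our problem the features are products, so they cannot be varied one at a time. We know of no earlier unconditional $\sqrt T$ bound for this problem that is polynomial in $s$, $b$ and $\log N$.

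We use several existing ideas. Tying coordinates into random groups appears in \citet{tyagi13} and \citet{nayebi19}, and testing groups for relevance in \citet{chen12}. Phased elimination with optimal designs is standard \citep[Chapter~22]{lattimore20}, and regularized designs are used by \citet{camilleri21}. Using a uniform sample of rows to find the important directions of a matrix is in the spirit of \citet{cohen15}. Our second lower bound uses the quadratic penalty of \citet{rosenberg75}, a squared-overlap objective as in bandit phase retrieval \citep{lattimorehao21}, and the inclusion--exclusion approach to limited independence \citep{even98}.

\section{Model}\label{sec:model}

Section~\ref{ssec:problem} defines the problem, \S\ref{ssec:comp} examines the assumption that we remove, and \S\ref{ssec:lower} gives limits that apply to every policy. Throughout, $C$ denotes an absolute constant whose value may change.

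\subsection{Problem Formulation}\label{ssec:problem}
Let $1\le p<N$, $\bar p=\min\{p,N-p\}$ and $b=N/\bar p\ge2$. The feasible configurations form the set $\mathcal D=\{x\in\{0,1\}^N:\|x\|_0=p\}$, and the objective is
\begin{equation}\label{eq:f}
f(x)=\phi(x)^\top\alpha=\alpha_0+\sum_i\alpha_ix_i+\sum_{i<i'}\alpha_{ii'}x_ix_{i'} .
\end{equation}

\begin{assumption}[Boundedness]\label{ass}
$\|\alpha\|_0\le s$ and $\|\alpha\|_1\le W$.
\end{assumption}

In round $t$ a policy selects $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\xi_t$. Given the past and the policy's random choices so far, $\xi_t$ is centered and $\sigma$-sub-Gaussian. The policy knows $s$, $W$, $\sigma$ and $T$. With $f^*=\min_{\mathcal D}f$, its regret is $R_T=\sum_{t\le T}(f(x_t)-f^*)$.

\subsection{The Compatibility Assumption}\label{ssec:comp}
Let $\Phi_t$ have rows $\phi(x_1),\dots,\phi(x_t)$. In addition to Assumption~\ref{ass}, \citet{hua25} assume that for some $\kappa,c>0$ and all large $t$, with probability at least $1-2e^{-ct}$,
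\begin{equation}\label{eq:RE}
\|\Phi_tv\|_2^2\ge\kappa^2t\|v\|_2^2\quad\text{whenever }\|v_{I^c}\|_1\le3\|v_I\|_1\text{ for some }|I|\le s .
\end{equation}
The constant in their bound depends on $\kappa$.

\begin{proposition}\label{prop:comp}
(i) Let $\bar p\ge2$ and $s<N$. If \eqref{eq:RE} holds for some $x_1,\dots,x_t\in\mathcal D$, then $\kappa^{-2}\ge b^2+s/4$.

(ii) Under Assumption~\ref{ass}, if a policy satisfies the compatibility assumption and $\E R_t=o(t)$, then $f$ is constant. This remains true if \eqref{eq:RE} is required only for $I=\operatorname{supp}\alpha$.
\end{proposition}

Converting prediction error into coefficient error through \eqref{eq:RE} costs a factor $1/\kappa$. By part (i), the resulting bound $\kappa^{-1}s\sqrt{T\log D}$ is at least $\frac12s\sqrt{(b^2+s)T\log D}$. By part (ii), a sublinear guarantee for nonconstant objectives has to do without the assumption. The proof is in \S\ref{pf:comp}.

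\subsection{Lower Bounds}\label{ssec:lower}
In this subsection the noise is independent $\mathcal N(0,\sigma^2)$.

\begin{theorem}[Many sites per unit]\label{thm:low1}
Let $4\le s\le\bar p$ and $T\ge(\sigma sb/W)^2$. For every policy, some $f$ satisfying Assumption~\ref{ass} has $\E R_T\ge\sigma sb\sqrt T/24$.
\end{theorem}

The reason is that an unknown pair of sites is occupied only about once in $b^2$ rounds. The proof is in \S\ref{pf:low1}. For bounded $b$, this result leaves room for a bound linear in $s$. The next theorem excludes one.

\begin{theorem}[Superlinear growth in the sparsity]\label{thm:low2}
Fix $a\ge10$ and let $\sigma=W=1$. For all sufficiently large $s$, all $N,p$ with $\bar p\ge s$, all $T\in[s^{10},s^a]$ and every policy, some $f$ satisfying Assumption~\ref{ass} has
\[
\E R_T\ge\frac{s^{9/8}\sqrt T}{\log^8s}.
\]
\end{theorem}

For $N=2p=200s$ we have $\log D=\mathcal O(\log s)$, so this exceeds $s\sqrt{T\log D}$ by a power of $s$. In the construction, some coefficients confine the policy to the words of a code, and the others reward the squared overlap with a hidden codeword. Codewords intersect so little that the policy cannot combine partial successes. The proof is in \S\ref{pf:low2}.

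\section{Parametric Surrogate: Sparse Screening and Elimination}\label{sec:alg}

\subsection{An Overview of the Approach}
SparSE runs in phases with accuracies $\epsilon=1,\frac12,\frac14,\dots$. It keeps a short list of blocks of sites that are known to matter, together with the occupancy patterns on them that may still be optimal. In each phase it groups the other sites at random (\S\ref{ssec:frames}), finds the groups that matter at the current accuracy (\S\ref{ssec:screen}), and discards poor patterns (\S\ref{ssec:elim}). Only surviving patterns are evaluated. The design may therefore become badly conditioned on the known blocks, but it remains well conditioned on the undiscovered ones.

We divide the observations by $\sigma+W$. If $p>N/2$, we also replace $x$ by $\one-x$. Call a site \emph{relevant} if it occurs in a nonzero term of \eqref{eq:f}. After these changes $p=\bar p$, $|f|\le1$, the noise is $1$-sub-Gaussian, and there are at most $2s$ relevant sites and $s$ interaction terms. We use nothing else about $f$. Define
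\begin{equation}\label{eq:Psi}
\Psi=\begin{cases}s^2(b^2+s)\log(bs),&\bar p\ge100s,\\ b^2\bar p^{\,3}\log b,&\bar p<100s.\end{cases}
\end{equation}
We describe the first case now and the second at the end of \S\ref{ssec:elim}. Put $d=2s+1$. Phase $\epsilon$ uses
\begin{gather*}
\delta=\min\Big\{1,\frac{\Psi}{T\epsilon^2}\Big\},\qquad \omega=\lceil\log_2(2/\delta)\rceil,\qquad L=\omega\log(bs),\\
n=\Big\lceil\frac{C_1\Psi\omega}{\epsilon^2}\Big\rceil,\qquad g=\max\Big\{1,\Big\lfloor\frac{\delta p}{100s^2}\Big\rfloor\Big\}\le\frac p{100s}.
\end{gather*}
The absolute constants $C_1\ge1$ and $C_2$ (used below) are fixed in the proofs, $C_2$ first.

\subsection{Blocks and Frames}\label{ssec:frames}
The state is a family $\cS$ of at most $2s$ disjoint blocks, each with at most $p/(100s)$ sites, and a nonempty set of patterns $Z\subseteq\{0,1\}^{\cS}$. The \emph{active set} $\cA(\cS,Z)$ consists of the $x\in\mathcal D$ that are constant on each block of $\cS$ and whose pattern lies in $Z$. Initially $\cS$ is empty and the active set is $\mathcal D$.

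Let $w\le p/50$ be the number of sites covered by $\cS$, and let $U$ be the set of remaining sites. A phase begins by partitioning $U$ uniformly at random into \emph{new blocks} of size $g$, with fewer than $g$ sites left over. It then chooses three disjoint \emph{reserves}, each consisting of $\lceil w/g\rceil+1$ new blocks.

Each reserve defines a \emph{frame}, in which the other $m$ new blocks are \emph{tested}. Let $r=\lfloor(p-w)/g\rfloor$. Given $z\in Z$ and $u\in\{0,1\}^m$ with $r$ ones, the frame produces a configuration as follows.
\begin{itemize}
\item A block $P\in\cS$ is occupied if $z_P=1$. Otherwise its \emph{mirror} is occupied. The mirrors are fixed disjoint subsets of the reserve, and the mirror of $P$ has $|P|$ sites.
\item Tested block $j$ is occupied if $u_j=1$.
\item A further fixed set of $p-w-rg<g$ reserve sites is occupied. All other sites are empty.
\end{itemize}
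Exactly $p$ units are placed, so the configuration is active. Since $0.97p\le rg\le p$ and $0.9N\le N-2w-3g\le mg\le N$, we have
\begin{equation}\label{eq:sizes}
r\ge97s,\qquad 1.8\le0.9b\le m/r\le2b .
\end{equation}
The configuration is affine in $(z,u)$, so its objective value has the form
\begin{equation}\label{eq:frame}
F(z)+\sum_ju_j\ell_j(z)+\sum_{j<k}A_{jk}u_ju_k .
\end{equation}
Here $A$ is symmetric with zero diagonal, and each $\ell_j$ lies in the space $V$ of affine functions on $Z$, which has dimension at most $d$.

\subsection{Screening}\label{ssec:screen}
For a distribution $\nu$ on $Z$, write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. For $J\subseteq\cS$, let $V_J\subseteq V$ be the span of $1$ and the $z_P$ with $P\in J$. Let $\mathcal N_J$ be a $\frac12$-net of the unit sphere of $V_J$ with at most $5^{|J|+1}$ elements.

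Algorithm~\ref{alg:screen} estimates $A_{jk}$ and $\ell_j$ by comparing each block with the others. Most blocks contain no relevant site, so a median removes the effect of the comparison block.

\begin{algorithm}[ht]
\caption{Subroutine: $\textsc{Screen}(\nu,\cB,n')$ in a given frame}\label{alg:screen}
\begin{algorithmic}[1]
\State \textbf{Input:} design $\nu$ on $Z$, pool $\cB$ of tested blocks, sample size $n'$.
\State Set $\beta=|\cB|/r$, $\theta=C_2\beta\sqrt{L/n'}$ and $\tau=C_2\sqrt{\beta L/n'}$.
\State For $t\le n'$, draw $z_t\sim\nu$ and an independent uniform $r$-subset $u_t$ of $\cB$, and observe $y_t$.
\State For distinct $j,j',k,k'\in\cB$, let $\rho_1=\Prob(u_j=1,u_{j'}=0)$ and $\rho_2=\Prob(u_j=u_k=1,u_{j'}=u_{k'}=0)$. Compute
\begin{align*}
\hat A_{jk}&=\med_{(j',k')}\frac1{n'\rho_2}\sum_t(u_{tj}-u_{tj'})(u_{tk}-u_{tk'})y_t,\\
\hat e_j(\psi)&=\med_{j'}\frac1{n'\rho_1}\sum_t(u_{tj}-u_{tj'})\psi(z_t)y_t .
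\end{align*}
\State Call $h\in V$ \emph{consistent} for $j$ if $|\langle h,\psi\rangle_\nu-\hat e_j(\psi)|\le\tau\sqrt{|J|+1}$ for all $J\subseteq\cS$ and $\psi\in\mathcal N_J$.
\State If $0$ is consistent, or nothing is, set $\hat\ell_j=0$. Otherwise let $\hat\ell_j$ be a consistent element of some $V_J$ with $|J|$ as small as possible.
\State \textbf{Output:} the $\hat\ell_j$. \emph{Flag} $j$ if $\hat\ell_j\ne0$ or $|\hat A_{jk}|>\theta$ for some $k$.
\end{algorithmic}
\end{algorithm}

\paragraph{Choice of Design.}
For any space of functions on a finite set with dimension at most $d$, there is a distribution $\pi$ such that $\|h\|_\infty^2\le d\|h\|_\pi^2$ for all $h$ in the space \citep{kiefer60}. We call $\pi$ a \emph{G-optimal design}. Evaluation at $z$ is then represented as $h(z)=\langle h,\zeta_z\rangle_\pi$, where $\|\zeta_z\|_\pi^2\le d$ and $\|\zeta_z\|_\infty\le d$.

Screening with this design alone would put a term $s^3b$ in $\Psi$. To avoid it, we screen small random pools, in which each block is occupied about half of the time. The resulting estimates span a subspace $E$ of low dimension. We then screen all blocks with the design given by the next lemma, which is proved in \S\ref{pf:design}.

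\begin{lemma}\label{lem:design}
Let $\pi$ be G-optimal for $V$, let $E\subseteq V$ be a subspace of dimension $d_E\ge1$, and let $E^\perp$ be its orthogonal complement in $(V,\langle\cdot,\cdot\rangle_\pi)$. There is a distribution $\pi_E$ on $Z$ such that, for each $z\in Z$, some $a\in V$ and $v\in E^\perp$ satisfy
\[
h(z)=\langle h,a\rangle_{\pi_E}+\langle h,v\rangle_\pi\ \text{ for all }h\in V,\qquad\|a\|_{\pi_E}^2\le2d_E,\qquad\|v\|_\pi^2\le2d .
\]
\end{lemma}

\subsection{Elimination}\label{ssec:elim}
The flagged blocks are added to $\cS$, giving $\cS'$, and we put $Z'=Z\times\{0,1\}^{\cS'\setminus\cS}$. Give each block of $\cS'$ a mirror and place the remaining units at fixed sites. This defines an affine map $\iota:Z'\to\cA(\cS',Z')$, so $f\circ\iota$ is a quadratic in at most $2s$ variables. We estimate it and remove the patterns that are clearly suboptimal. Algorithm~\ref{alg:main} gives the whole procedure.

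\begin{algorithm}[ht]
\caption{Sparse Screening and Elimination (SparSE)}\label{alg:main}
\begin{algorithmic}[1]
\For{$\epsilon=1,\frac12,\frac14,\dots$, stopping after $T$ evaluations}
\State Draw the new blocks and choose the reserves. Let $\pi$ be G-optimal for $V$.
\For{each of the three frames}
\State \textbf{First pass:} run $\textsc{Screen}(\pi,[m],n)$.
\For{$\omega$ independent \textbf{trials}}
\State Put each tested block in $\cG$ independently with probability $\varphi=r/(4m)$.
\State If $|\cG|>2r$, skip this trial.
\State Extend $\cG$ to a pool $\cB$ of size $\min\{m,2r\}$ and run $\textsc{Screen}(\pi,\cB,n)$.
\State Store the nonzero $\hat\ell_j$, $j\in\cG$, if there are at most $32s\varphi$ of them.
\EndFor
\State Let $E$ be the span of $1$ and the functions stored in this frame.
\State \textbf{Second pass:} run $\textsc{Screen}((\pi+\pi_E)/2,[m],\omega n)$.
\EndFor
\State Form $\cS'$ by adding all flagged blocks to $\cS$; if $|\cS'|>2s$, use $\cS'=\cS$ instead.
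\State Let $\nu$ be G-optimal for the quadratics on $Z'$, with representers $\zeta_z$.
\State Evaluate $\iota(z_t)$ for $n$ independent $z_t\sim\nu$, and set $\hat f(z)=\frac1n\sum_t\zeta_z(z_t)y_t$.
\State \textbf{Update:} $\cS\leftarrow\cS'$ and $Z\leftarrow\{z\in Z':\hat f(z)\le\min_{Z'}\hat f+\epsilon/2\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $\bar p<100s$, we let $\cS$ consist of all single sites, start from $Z=\mathcal D$, and run only the last three lines, with $Z'=Z$ and $\iota$ the identity. This case is ordinary phased elimination.

\subsection{An Illustrative Example}
\begin{example}
We ignore constants and logarithms, and take $b\le s$. Suppose that each surviving pattern occupies one of $s$ known blocks. One of these blocks interacts with $s$ undiscovered sites, with coefficients $\pm\epsilon/s$. Under $\pi$ a given interaction is active once in $sb$ rounds, so detecting it takes $s^3b/\epsilon^2$ evaluations. A trial contains about $s/b$ of the sites and detects them in $s^3/\epsilon^2$ evaluations, which reveals the block responsible. The second pass can occupy that block more often and so find the other sites.
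\end{example}

\subsection{Theoretical Results}
Let $\Delta$ be the smallest positive value of $f(x)-f^*$ on $\mathcal D$, with $\Delta=\infty$ if there is none.

\begin{theorem}[Regret Bound of SparSE]\label{thm:main}
Under Assumption~\ref{ass}, for all $N$, $p$, $s$ and $T$, with $\Psi$ as in \eqref{eq:Psi},
\[
\E R_T\le C\min\Big\{(\sigma+W)\sqrt{\Psi T},\ \frac{(\sigma+W)^2\,\Psi\log^2(eT)}{\Delta}\Big\}.
\]
In particular, if $\bar p\ge100s$, then
\[
\E R_T\le C(\sigma+W)\,s\sqrt{(b^2+s)\,T\log(bs)} .
\]
\end{theorem}

The proof is in \S\ref{pf:main}. For bounded $b$, both cases of \eqref{eq:Psi} give $\mathcal O(s^{3/2}\sqrt{T\log(2s)})$. For $\bar p\ge100s$ we have $bs\le D$, so by Proposition~\ref{prop:comp} the bound is at most $C(\sigma+W)\kappa^{-1}s\sqrt{T\log D}$ for every $\kappa$ that a design can achieve. If moreover $4\le s\le b^2$, $\sigma=W=1$ and $T\ge s^2b^2$, then Theorems~\ref{thm:low1} and~\ref{thm:main} place the minimax regret between $sb\sqrt T/24$ and $Csb\sqrt{T\log b}$.

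\section{Conclusions}\label{sec:conc}
Sparsity alone suffices for $\sqrt T$ regret with a quadratic location surrogate, and the number of candidate sites matters only through $b$. The rate is sharp up to a logarithm when $s\le b^2$ and $\bar p\ge100s$.

Several questions remain. For bounded $b$, the exponent of $s$ lies between $9/8$ and $3/2$, and we have not determined it. We do not claim optimality when $\bar p<100s$. SparSE needs an upper bound on $s$, and its computation is exponential in $s$. Finally, our guarantee concerns a new algorithm and an objective of the form \eqref{eq:f}. It does not cover Thompson sampling, or the error made in approximating a hypercube objective by a quadratic.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs for the Model}

In \S\ref{pf:comp} and \S\ref{pf:low1}, put $\bar x=x$ if $p\le N/2$ and $\bar x=\one-x$ otherwise, so that $\bar x$ has $\bar p$ ones.

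\subsection{Proof of Proposition~\ref{prop:comp}}\label{pf:comp}
(i) Let $\rho=(\bar p-1)/(N-1)\in[1/(2b),1/b]$. For a site $i$ and a set $J$ of $s$ other sites, let $v$ be the coefficient vector of $\bar x_i\sum_{j\in J}(\bar x_j-\rho)$ as a polynomial in $x$. It has at most $2s+2\le4s$ nonzero entries, so it lies in the cone of \eqref{eq:RE}, with $I$ indexing its $s$ largest entries. Its interaction coefficients and its coefficient of $x_i$ give $\|v\|_2^2\ge s+s^2\rho^2$.

Choose $(i,J)$ uniformly. For fixed $x\in\mathcal D$ we have $\bar x_i=1$ with probability $1/b$. Given this, $\sum_{j\in J}\bar x_j$ is hypergeometric with mean $s\rho$ and variance at most $s\rho$. Hence some $(i,J)$ has $\|\Phi_tv\|_2^2\le ts/b^2$, and $\kappa^{-2}\ge b^2(1+s\rho^2)\ge b^2+s/4$.

(ii) Let $v$ be the coefficient vector of $f-f^*$ and let $I=\operatorname{supp}\alpha$. If $\alpha_0\ne0$, then $v_{I^c}=0$. Otherwise $\|v_{I^c}\|_1=|f^*|\le\|\alpha\|_1=\|v_I\|_1$. So $v$ lies in the cone. Also $\|\Phi_tv\|_2^2=\sum_{t'\le t}(f(x_{t'})-f^*)^2\le2WR_t$. Therefore $(1-2e^{-ct})\kappa^2\|v\|_2^2\le2W\,\E R_t/t\to0$, and $v=0$. \qed

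\subsection{Proof of Theorem~\ref{thm:low1}}\label{pf:low1}
Let $k=\lfloor(s-1)/3\rfloor\ge s/6$ and $\epsilon=\sigma b/(2\sqrt T)$. Draw $k$ independent uniform pairs $\{i_l,j_l\}$ of distinct sites and set $f=-\epsilon\sum_l\bar x_{i_l}\bar x_{j_l}$. Then $\|\alpha\|_0\le3k+1\le s$ and $\|\alpha\|_1\le4k\epsilon\le W$. Since $2k\le\bar p$, we have $f^*=-k\epsilon$. Thus $R_T=\epsilon\sum_l(T-T_l)$, where $T_l$ counts the rounds with $\bar x_{i_l}\bar x_{j_l}=1$.

Let $\Prob'$ be the joint law of the pairs and the history when term $l$ is deleted from $f$. Under $\Prob'$ the history is independent of pair $l$, so $\E'T_l\le T/b^2\le T/4$. By the chain rule, $\mathrm{KL}(\Prob'\|\Prob)=\epsilon^2\E'T_l/(2\sigma^2)\le1/8$. Pinsker's inequality gives $\E T_l\le T/2$. Hence $\E R_T\ge k\epsilon T/2\ge\sigma sb\sqrt T/24$ on average over $f$. \qed

\subsection{Proof of Theorem~\ref{thm:low2}}\label{pf:low2}
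The notation of this subsection is local. Let $q$ be the largest power of two with $C_3q^2\log_2q\le s$, where $C_3$ is a large absolute constant, and put
\[
L=\log_2q,\qquad k=\lfloor\sqrt q/L^2\rfloor,\qquad B=k/L^{10},\qquad\gamma=L^{-9},\qquad\epsilon=\sqrt{B/T}.
\]
All inequalities are for large $q$. A quantity is \emph{negligible} if it is eventually smaller than every fixed power of $1/q$. Since $T\le s^a$, a negligible quantity stays negligible when multiplied by $T$.

A \emph{word} $v\in[q]^q$ is identified with its set of \emph{cells} $\{(i,v_i):i\in[q]\}$, one in each \emph{row} $i$. We first construct a code. We then show that a policy restricted to codewords cannot find a large overlap with a uniform word, transfer this to a uniform codeword, and embed the problem in \eqref{eq:f}.

\begin{lemma}\label{lem:code}
Let $n=12kL$ and $K_0=14k^2L$. There is an injection from $\{0,1\}^n$ to words, with image $\mathcal C$, that has the following properties.
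\begin{enumerate}
\item[(C1)] Given at most $k$ distinct codewords, at most $K_0$ cells lie on two or more of them.
\item[(C2)] For each set $I$ of at most $k$ cells, the values of $\Prob(I\subseteq v)$ for a uniform codeword $v$ and for a uniform word $v$ differ by at most $q^{-4k}$.
\item[(C3)] A NAND circuit with $\mathcal O(q^2L)$ gates maps each message to the $q^2$ cell indicators of its codeword.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent uniform polynomials $P_1,\dots,P_q$ of degree less than $k$ over $\mathbb F_{2^n}$. Let symbol $i$ of the codeword of $\mu$ be the first $L$ bits of $P_i(\mu)$. Any $k$ distinct messages then receive independent uniform words.

Reveal the $kq$ symbols of these words in turn. Each repeats an earlier symbol of its row with conditional probability at most $k/q$. The number $X$ of repeats therefore satisfies $\E2^X\le e^{k^2}$. By a union bound over the at most $2^{nk}$ sets of messages, with probability at least $1-e^{k^2}2^{-2k^2L}$ we have $X\le K_0$ for all of them. This gives (C1), and injectivity because $K_0<q$.

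There are at most $q^{3k}$ sets $I$ in (C2). By pairwise independence and Chebyshev's inequality, each fails with probability at most $2^{-n}q^{8k}=q^{-4k}$. So some choice of polynomials satisfies both (C1) and (C2).

Multiplication in $\mathbb F_{2^n}$ has circuits of size $\mathcal O(n\log^2n)$ \citep[Chapters~8--9]{gathen13}. Horner's rule thus computes all symbols with $\mathcal O(qk^2L^3)=\mathcal O(q^2)$ gates. Each cell indicator takes $\mathcal O(L)$ more.
\end{proof}

In the \emph{auxiliary problem} a word $v$ is hidden. In each of $T$ rounds the policy plays some $w_t\in\mathcal C$ and observes $\theta_v(w_t)+\xi_t$, where the $\xi_t$ are independent standard normal and
\[
\theta_v(w)=-\epsilon\min\{|w\cap v|,2L\}^2 .
\]
The policy may also pass, which we record as $w_t=\emptyset$. Round $t$ is a \emph{hit} if $|w_t\cap v|\ge2L$. The next two bounds are uniform over policies, so we may take the policy to be deterministic.

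\begin{lemma}\label{lem:uniform}
If $v$ is a uniform word, the probability of a hit is negligible.
\end{lemma}

\begin{proof}
\emph{Step 1: classifying cells.} At any time, the \emph{weight} of a codeword is $\epsilon^2$ times its number of plays. The total weight is at most $B$. A codeword is \emph{heavy} if its weight is at least $\gamma$, and \emph{light} otherwise. At most $B/\gamma=k/L$ codewords are heavy.

A cell is \emph{crowded} if the codewords through it, apart from a heaviest one, have total weight at least $\gamma$. Heavy codewords and crowded cells remain so at later times. An uncrowded cell lies on at most one heavy codeword. If it lies on one, we call the cell \emph{private} and the codeword its \emph{owner}; otherwise the cell is \emph{free}. The light codewords through an uncrowded cell have total weight less than $2\gamma$.

At most $K=10K_0\le140q/L^3$ cells are crowded. To see this, sample each codeword independently with probability $\min\{1,\text{weight}/\gamma\}$. The sample has more than $k$ members with probability at most $1/L$. Order the codewords through a crowded cell by decreasing weight. Those in odd positions and those in even positions each weigh at least $\gamma/2$ in total. So with probability at least $(1-e^{-1/2})^2-1/L\ge1/10$, the sample has at most $k$ members and covers the cell at least twice. Summing over crowded cells and using (C1) proves the claim.

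\emph{Step 2: a good event.} Let $\mathcal L_t$ be the following event: for every word $v'$ that differs from $v$ in at most $2L$ rows and satisfies
\begin{equation}\label{eq:qv}
\sum_{t'\le t}\big(\theta_{v'}(w_{t'})-\theta_v(w_{t'})\big)^2\le L^{-3},
\end{equation}
the likelihood of the first $t$ observations under $v'$ is at least $1/e$ times that under $v$. Given $v$, the log-likelihood ratio is a martingale with Gaussian increments minus half its quadratic variation, which is the sum in \eqref{eq:qv}. A given $v'$ therefore violates the condition with probability at most $e^{-L^3/8}$. There are at most $q^{4L}=2^{4L^2}$ words $v'$, so $\Prob(\mathcal L_t^c)\le e^{-L^3/9}$.

Let $\cF_t$ be generated by the history through round $t$, the overlaps $|w\cap v|$ of the codewords then heavy, and the set of crowded cells then in $v$. These $\sigma$-fields increase. Let $G_t\in\cF_t$ be the event that, after round $t$,
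\begin{enumerate}
\item[(G1)] every heavy codeword has overlap less than $2L$ with $v$;
\item[(G2)] $v$ contains fewer than $L$ crowded cells;
\item[(G3)] $\Prob(\mathcal L_t^c\mid\cF_t)\le q^{-L}$.
\end{enumerate}
By Markov's inequality, the probability that (G3) ever fails is negligible.

\emph{Step 3: switching.} We claim that on $G_t$, every set $I$ of $n_1$ free and $n_2$ private cells with $n_1+n_2\le L$ satisfies
\begin{equation}\label{eq:switch}
\Prob(I\subseteq v\mid\cF_t)\le4\,(2/q)^{n_1}(8L/q)^{n_2}.
\end{equation}
The posterior is proportional to the likelihood on the set $\mathcal V$ of words that agree with the revealed overlaps and crowded cells. Take $v\in\mathcal V$ that contains $I$ and satisfies $\mathcal L_t$. We change it in two stages.

First, for each private cell of $I$, with owner $w$, choose a row $i$ in which the cell of $v$ is free and the cell of $w$ is uncrowded, and replace $v_i$ by $w_i$. The chosen rows must be distinct and must avoid the rows of $I$. By (G1) and (G2), each choice excludes at most $(L+2k)+K+2L\le q/2$ rows. Second, replace each cell of $I$ by any free cell of its row. Each row has at least $q-K-k/L\ge q/2$ free cells. Altogether there are at least $(q/2)^{n_1+2n_2}$ such switchings of $v$.

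The resulting word $v'$ has the same crowded cells and the same heavy overlaps as $v$, so $v'\in\mathcal V$. Only light codewords through the at most $4L$ exchanged cells change their means, each by at most $4L^2\epsilon$. The sum in \eqref{eq:qv} is thus at most $16L^4\cdot4L\cdot2\gamma\le L^{-3}$. By $\mathcal L_t$, the posterior mass of $v'$ is at least $1/e$ times that of $v$.

Conversely, given $v'$, the word $v$ and the switching are determined by the $n_2$ chosen rows and their former symbols. In each chosen row $v'$ agrees with the corresponding owner, so by (G1) there are at most $(2Lq)^{n_2}$ possibilities. Double counting gives
\[
\Prob(I\subseteq v,\ \mathcal L_t\mid\cF_t)\,(q/2)^{n_1+2n_2}\le e\,(2Lq)^{n_2}.
\]
Together with (G3), this proves \eqref{eq:switch}.

\emph{Step 4: the first hit.} Suppose that $G_t$ holds and round $t+1$ is a hit. Then $w_{t+1}$ is light, and $v$ contains $L$ of its uncrowded cells. By (C1), $w_{t+1}$ has at most $K_0$ private cells. Summing \eqref{eq:switch} over sets of $L$ cells bounds the probability of this event by $4(2+8LK_0/q)^L/L!\le4\cdot3^L/L!$, which is negligible.

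Condition (G1) holds before the first hit. It remains to bound the probability that (G2) fails at a time $t'$ for which $G_0,\dots,G_{t'-1}$ all hold. List the cells as $c_1,c_2,\dots$ in the order in which they become crowded, with a fixed rule for ties. Fix $J\subseteq[K]$ with $|J|=L$. Let $I_t$ be the set of $c_j$, $j\in J$, that become crowded in round $t+1$. This set is $\cF_t$-measurable, and its cells are uncrowded after round $t$. Put
\[
Y=\prod_{t:\,I_t\ne\emptyset}\one\{G_t,\ I_t\subseteq v\}\,(32L/q)^{-|I_t|}.
\]
Factor $t$ is $\cF_{t+1}$-measurable and, by \eqref{eq:switch}, has mean at most one given $\cF_t$. So $\E Y\le1$. On the event in question, some $J$ has $Y=(32L/q)^{-L}$. The probability of that event is therefore at most $(32LK/q)^L\le(4480/L^2)^L$, which is negligible.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $v$ is a uniform codeword, the probability of a hit is negligible.
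\end{lemma}

\begin{proof}
Let $\Gamma=16L^4B=16k/L^6$ and $m=\lceil6\Gamma\rceil$. We compare the two priors, a uniform word and a uniform codeword.

Let $\Omega$ be a union of at most $m+1$ words. For $I\subseteq\Omega$ with $|I|<k$, the Bonferroni inequalities give
\[
\Big|\Prob(v\cap\Omega=I)-\sum_{\substack{I\subseteq I'\subseteq\Omega\\|I'|<k}}(-1)^{|I'\setminus I|}\Prob(I'\subseteq v)\Big|\le\sum_{\substack{I\subseteq I'\subseteq\Omega\\|I'|=k}}\Prob(I'\subseteq v).
\]
By (C2), under either prior the sum of $\Prob(I'\subseteq v)$ over all $k$-subsets of $\Omega$ is at most $(e(m+1)/k)^k+q^{-k}$. This also bounds $\Prob(|v\cap\Omega|\ge k)$. Each $I'$ has at most $2^k$ subsets. Summing over $I$ and using (C2) again, the two laws of $v\cap\Omega$ have $\ell_1$ distance at most
\begin{equation}\label{eq:fool}
C2^k\big((e(m+1)/k)^k+q^{-k}\big)\le e^{-k}.
\end{equation}

Now fix $t$, and let $\E_0$ refer to the run in which all observations are pure noise. Then
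\[
\Prob(\text{hit at }t\mid v)=\E_0\big[e^{\Lambda(v)}\one\{|w_t\cap v|\ge2L\}\big],\qquad
\Lambda(v)=\sum_{t'\le T}\big(\theta_v(w_{t'})y_{t'}-\tfrac12\theta_v(w_{t'})^2\big).
\]
Since $\sum_{t'}\theta_v(w_{t'})^2\le\Gamma$, we have $\E_0e^{2|\Lambda(v)|}\le2e^{3\Gamma}$. Replacing $e^\Lambda$ by its Taylor polynomial of degree $m$ causes an error of at most $2^{-m}e^{2|\Lambda|}$. For every $v$, the mean of this error is at most $2e^{-\Gamma}$.

Fix a history and expand the Taylor polynomial times the indicator. Each term depends on $v$ only through its overlaps with at most $m+1$ codewords. Because $|\theta_v|\le1$, the sup norms of the terms sum to at most $(1+S)^m$, where $S=\sum_{t'}(|y_{t'}|+1)$. Moreover $\E_0(1+S)^m\le(CTm)^m=e^{o(k)}$, since $\log T=\mathcal O(L)$. By \eqref{eq:fool}, the probabilities of a hit at $t$ under the two priors differ by at most $4e^{-\Gamma}+e^{o(k)-k}$. This is negligible. Apply Lemma~\ref{lem:uniform} and sum over $t$.
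\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
Assign one site to each input and each gate of the circuit in (C3), and let $x_c$ be the variable of the output gate for cell $c$. For a gate with input sites $i,j$ and output site $l$, the polynomial
\[
x_ix_j+(3-2x_i-2x_j)(1-x_l)
\]
is zero if $x_l=1-x_ix_j$ and at least one otherwise. Let $\Pi$ be the sum of these polynomials. Call $x$ \emph{legal} if $\Pi(x)=0$; its outputs then indicate a codeword. For a uniform $v\in\mathcal C$, set
\[
f_v(x)=\epsilon q^7\,\Pi(x)-\epsilon\Big(\sum_{c\in v}x_c\Big)^2 .
\]
If $C_3$ is large enough, $f_v$ has at most $s$ terms and at most $s$ sites are assigned. Since $T\ge s^{10}$, we have $\|\alpha\|_1\le C\epsilon q^7s\le Cs^{-3/8}\le1$. Since $\bar p\ge s$, every setting of the assigned sites extends to a feasible configuration. Hence $f^*=-\epsilon q^2$.

Call a legal play a hit if its codeword has overlap at least $2L$ with $v$. Any other legal play costs at least $\epsilon q^2/2$, and an illegal play costs at least $\epsilon q^7$. Let $\mathcal E$ be the event that some hit is preceded by at most $T/q^5$ illegal plays. Outside $\mathcal E$, either there is no hit or there are more than $T/q^5$ illegal plays. In both cases $R_T\ge\epsilon q^2T/2$.

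Consider a modified environment in which a legal play with codeword $w$ has mean $\theta_v(w)$, and an illegal play has mean $\epsilon q^7\Pi(x)$. As $\Pi$ does not depend on $v$, an illegal play amounts to a pass. By Lemma~\ref{lem:transfer}, $\mathcal E$ has negligible probability there.

Stop both environments when the policy selects its first hit or exceeds $T/q^5$ illegal plays, before that observation is made. The stopped history and $v$ determine $\mathcal E$. Until the stop, the two environments differ only at illegal plays, where the means differ by at most $\epsilon q^2$. The Kullback--Leibler divergence is thus at most $(T/q^5)\epsilon^2q^4/2=B/(2q)=o(1)$. By Pinsker's inequality, $\Prob(\mathcal E)\le1/2$ in the true environment. Averaged over $v$,
\[
\E R_T\ge\tfrac14q^2\sqrt{BT}\ge\frac{q^{9/4}\sqrt T}{CL^6}.
\]
The theorem follows because $q\asymp\sqrt{s/\log s}$.
\end{proof}

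\section{Proofs for the Algorithm}

\subsection{Proof of Lemma~\ref{lem:design}}\label{pf:design}
Work in the Euclidean space $(V,\langle\cdot,\cdot\rangle_\pi)$. Let $Q$ be the orthogonal projection onto $E^\perp$ and let $\lambda=d/d_E$. For a distribution $\nu$ on $Z$, put $\Sigma(\nu)=\sum_z\nu(z)\zeta_z\zeta_z^\top$ and $M(\nu)=\Sigma(\nu)+\lambda Q$. Let $\pi_E$ maximize $\det M(\nu)$, and write $\Sigma$ and $M$ for the matrices at $\pi_E$. The maximum is positive because $\Sigma(\pi)$ is the identity. Differentiating toward the point mass at $z$ gives $\zeta_z^\top M^{-1}\zeta_z\le\tr(M^{-1}\Sigma)$.

This trace equals $\sum_ie_i^\top\Sigma e_i$ for any $M$-orthonormal basis $(e_i)$. Begin the basis with rescaled orthogonal eigenvectors of the compression of $M$ to $E^\perp$. They have squared length at most $1/\lambda$, so together they contribute at most $\tr(\Sigma)/\lambda\le d_E$. Each of the other $d_E$ vectors contributes at most one. Hence $\zeta_z^\top M^{-1}\zeta_z\le2d_E$.

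Put $a=M^{-1}\zeta_z$ and $v=\lambda Qa$. Then $\zeta_z=\Sigma a+v$, which is the required representation. Finally, $\|a\|_{\pi_E}^2+\|v\|_\pi^2/\lambda=a^\top Ma\le2d_E$ gives both norm bounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
We use the normalization of \S\ref{sec:alg} and first suppose that $p\ge100s$. Say that phase $\epsilon$ \emph{starts well} if each block of $\cS$ contains exactly one relevant site, the active set contains an optimal configuration, and every active $x$ has $f(x)\le f^*+2\epsilon$. The first phase starts well. We show that this property passes to the next phase with probability at least $1-6\delta$. Until the final summation, we condition on the history before a phase that starts well.

We repeatedly use Bernstein's inequality in the following form. Suppose the policy draws independent, identically distributed pairs $(a_t,x_t)$ with $|a_t|\le M$ and $\E a_t^2\le\Gamma$. The conditional moments satisfy $\E|a_ty_t|^k\le\Gamma M^{k-2}C^kk!$ for $k\ge2$. So with probability at least $1-2e^{-\lambda}$,
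\begin{equation}\label{eq:bern}
\Big|\frac1{n'}\sum_{t\le n'}a_ty_t-\E[a_1f(x_1)]\Big|\le C\Big(\sqrt{\frac{\Gamma\lambda}{n'}}+\frac{M\lambda}{n'}\Big).
\end{equation}

Call the partition \emph{separating} if no relevant site is left over and no new block contains two relevant sites. This fails with probability at most $(2s+2s^2)(g-1)/(|U|-1)\le\delta$. In Lemmas~\ref{lem:screen} and~\ref{lem:resid} we fix a separating partition.

A new block is \emph{relevant} if it contains a relevant site. In that case let $d_j$ be one plus the number of interactions of that site. For other blocks let $d_j=0$. Then $\sum_jd_j\le4s$. In \eqref{eq:frame}, an irrelevant block has $\ell_j=0$ and $A_{jk}=0$ for all $k$. For a relevant block, $\ell_j$ depends on at most $d_j-1$ coordinates of $z$, and at most $d_j-1$ of the $A_{jk}$ are nonzero.

\begin{lemma}[Accuracy of screening]\label{lem:screen}
If $C_2$ is large enough, then with probability at least $1-\delta$ every call to \textsc{Screen} in the phase flags only relevant blocks and satisfies, for all distinct $j,k\in\cB$,
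\[
|\hat A_{jk}-A_{jk}|\le\theta,\qquad\|\hat\ell_j-\ell_j-c_j\|_\nu\le6\tau\sqrt{d_j},\qquad\text{where }c_j=\frac{r-1}{|\cB|-2}\sum_{k\in\cB}A_{jk}.
\]
\end{lemma}

\begin{proof}
Condition on the history before one call. By \eqref{eq:sizes}, $1.8\le\beta\le2b$, $\rho_1\asymp\beta^{-1}$ and $\rho_2\asymp\beta^{-2}$. Every design used satisfies $\|h\|_\infty^2\le2d\|h\|_\nu^2$ on $V$.

Let $j'$ and $k'$ be irrelevant. Given that exactly one of $j,j'$ is occupied, the other occupied blocks form a uniform $(r-1)$-subset of the rest of $\cB$. Moving the units from $j'$ to $j$ changes \eqref{eq:frame} by $\ell_j(z)+\sum_kA_{jk}u_k$. The double difference in $(j,j')$ and $(k,k')$ is $A_{jk}$. Therefore
\[
\E[(u_j-u_{j'})\psi(z)y]=\rho_1\langle\ell_j+c_j,\psi\rangle_\nu,\qquad\E[(u_j-u_{j'})(u_k-u_{k'})y]=\rho_2A_{jk}.
\]
Apply \eqref{eq:bern} to the averages defining $\hat e_j(\psi)$ with $\Gamma=C\beta$, $M=C\beta\sqrt d$ and $\lambda=C'(|J|+1)L$. Apply it to those defining $\hat A_{jk}$ with $\Gamma=M=C\beta^2$ and $\lambda=C'L$. Since $n'\ge s^2b^2L$, the second term in \eqref{eq:bern} is at most a constant times the first. For $C_2$ large in terms of $C'$, the errors are at most $\tau\sqrt{|J|+1}$ and $\theta$, respectively.

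There are at most $m^2(10s)^l$ averages of the first kind with $|J|+1=l$, and at most $m^4$ of the second kind. We have $m\le N/g\le200bs^2/\delta$, so $m$, $s$, $\omega$ and $1/\delta$ are all at most $e^{CL}$. For a large absolute $C'$, the call thus fails with probability at most $\delta/(9\omega)$. A phase has at most $9\omega$ calls.

By \eqref{eq:sizes}, more than half of the choices of $j'$, and of $(j',k')$, involve only irrelevant blocks. So the medians satisfy the same error bounds, and $\ell_j+c_j$ is consistent. If $j$ is irrelevant, then $0$ is consistent and $j$ is not flagged. If $j$ is relevant, the choice of $\hat\ell_j$ puts $h=\hat\ell_j-\ell_j-c_j$ in some $V_J$ with $|J|+1\le2d_j$. Then $\|h\|_\nu\le2\max_{\psi\in\mathcal N_J}|\langle h,\psi\rangle_\nu|\le4\tau\sqrt{2d_j}$.
\end{proof}

Put $\eta=\sqrt{L/n}$, so that $s\sqrt{b^2+s}\,\eta\le\epsilon/\sqrt{C_1}$. The constants $C$ in the next two proofs do not depend on $C_1$.

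\begin{lemma}[Total effect of unflagged blocks]\label{lem:resid}
Fix a frame, and let $\cH$ be the set of its tested blocks that are flagged in neither pass. On the event of Lemma~\ref{lem:screen}, outside a further event of probability at most $\delta$,
\[
\max_{z\in Z}\sum_{j\in\cH}|\ell_j(z)|\le Cs\sqrt{b^2+s}\;\eta .
\]
\end{lemma}

\begin{proof}
Let $\cH_0\supseteq\cH$ be the set of blocks not flagged in the first pass. Put $h_j=\ell_j+c_j$, where $c_j$ corresponds to the pool $[m]$ used in both passes. For $j\in\cH_0$, Lemma~\ref{lem:screen} gives
\begin{equation}\label{eq:first}
\max_k|A_{jk}|\le Cb\eta,\qquad|c_j|\le Cb\eta d_j,\qquad\|h_j\|_\pi\le C\eta\sqrt{bd_j}.
\end{equation}

\emph{The trials.} Condition on a first pass that satisfies \eqref{eq:first}. For one trial, let $\chi_j=\one\{j\in\cG\}$ and
\[
X=\sup_{v\in V,\ \|v\|_\pi\le1}\ \sum_{j\in\cH_0}(1-\chi_j/\varphi)\,|\langle h_j,v\rangle_\pi|\ \ge0 .
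\]
Introduce independent uniform signs $\varsigma_j$. Symmetrization, followed by the contraction principle for the $1$-Lipschitz map $|\cdot|$ \citep{ledoux91}, gives
\[
\E X\le\frac2\varphi\,\E\Big\|\sum_{j\in\cH_0}\varsigma_j\chi_jh_j\Big\|_\pi\le2\Big(\frac1\varphi\sum_{j\in\cH_0}\|h_j\|_\pi^2\Big)^{1/2}\le Cb\sqrt s\,\eta,
\]
where we used $1/\varphi\le8b$. Call the trial \emph{good} if $|\cG|\le2r$, $\sum_{j\in\cG}d_j\le32s\varphi$ and $X\le8\E X$. By Markov's inequality, each condition fails with probability at most $1/8$. So some trial is good, except with probability at most $2^{-\omega}\le\delta$.

In a good trial, $\cG$ contains at most $32s\varphi$ relevant blocks, so $\hat\ell_j\in E$ for every $j\in\cG$. The constant functions also lie in $E$, so the dependence of $c_j$ on the pool is immaterial. The trial has $\beta\le2$. Lemma~\ref{lem:screen} therefore gives $|\langle h_j,v\rangle_\pi|\le C\eta\sqrt{d_j}\,\|v\|_\pi$ for $j\in\cG$ and $v\in E^\perp$. Consequently, for every $v\in E^\perp$,
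\begin{equation}\label{eq:perp}
\sum_{j\in\cH_0}|\langle h_j,v\rangle_\pi|\le\Big(X+\frac{C\eta}\varphi\sum_{j\in\cG}\sqrt{d_j}\Big)\|v\|_\pi\le C(b\sqrt s+s)\,\eta\,\|v\|_\pi .
\end{equation}

\emph{The second pass.} We have $d_E\le1+32\omega s\varphi\le1+9\omega s/b$. For $j\in\cH$, Lemma~\ref{lem:screen} gives $\|h_j\|_{\pi_E}\le C\eta\sqrt{bd_j/\omega}$. By Lemma~\ref{lem:design} and \eqref{eq:perp},
\[
\sum_{j\in\cH}|h_j(z)|\le C\eta s\sqrt{bd_E/\omega}+C\eta(b\sqrt s+s)\sqrt d\le Cs\sqrt{b^2+s}\;\eta .
\]
Finally, $\sum_{j\in\cH}|c_j|\le Csb\eta$ by \eqref{eq:first}.
\end{proof}

\begin{lemma}[One phase]\label{lem:phase}
If $C_1$ is large enough and phase $\epsilon$ starts well, then phase $\epsilon/2$ starts well with probability at least $1-6\delta$.
\end{lemma}

\begin{proof}
With probability at least $1-5\delta$, the partition is separating, the event of Lemma~\ref{lem:screen} holds, and the bound of Lemma~\ref{lem:resid} holds in all three frames. Assume this. Every flagged block contains exactly one relevant site, so $|\cS'|\le2s$ and all flagged blocks are added.

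The set $\cA'=\cA(\cS',Z')$ contains an optimal configuration. Indeed, take an active optimum and set each added block equal to the value of its relevant site. Keep the old blocks and all other relevant sites unchanged. This fixes at most $p/50+2s\le p\le N/2$ sites. The other sites are irrelevant and can be set so that $p$ units are placed.

Let $f^0$ be the sum of the terms of $f$ that involve only sites covered by $\cS'$. Let $H$ be the set of relevant sites not covered by $\cS'$. Any two new blocks avoid one of the three reserves, so they are tested together in some frame. By \eqref{eq:first}, $|\alpha_{ii'}|\le Cb\eta$ for $i\in H$ and $i'\in U$, where we write $\alpha_{i'i}=\alpha_{ii'}$. These interactions contribute at most $Csb\eta$ to $|f-f^0|$. The rest of $f-f^0$ is
\[
\sum_{i\in H}x_i\Big(\alpha_i+\sum_{i'\notin U}\alpha_{ii'}x_{i'}\Big).
\]
Let $x$ be active with pattern $z\in Z$, and let $j$ be the block of $i$ in a frame that tests it. The bracket differs from $\ell_j(z)$ only by interactions of $i$ with the reserve, which total at most $Cb\eta d_j$. Summing Lemma~\ref{lem:resid} over the three frames gives
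\[
|f-f^0|\le Cs\sqrt{b^2+s}\;\eta\le\epsilon/12\qquad\text{on }\cA(\cS,Z)\supseteq\cA'
\]
for large $C_1$. Two configurations of $\cA'$ with the same pattern on $\cS'$ therefore have values within $\epsilon/6$.

The quadratics on $Z'$ form a space of dimension at most $d^2$. Apply \eqref{eq:bern} with $\Gamma=M=d^2$ and $\lambda=2s+\omega$ to each of the at most $2^{2s}$ patterns. Since $d^2\lambda\le C\Psi\omega$, with probability at least $1-\delta$ we have $|\hat f-f\circ\iota|\le\epsilon/12$ on $Z'$. Then $|f(x)-\hat f(z)|\le\epsilon/4$ for every $x\in\cA'$ with pattern $z$. The update consequently keeps the pattern of an optimal configuration, and every configuration that remains active has $f(x)\le f^*+\epsilon$.
\end{proof}

If $p<100s$, we drop the condition on relevant sites from the definition of starting well. Lemma~\ref{lem:phase} then follows from the last paragraph of its proof, with $\Gamma=M=D\le N^2$ and $\lambda=p\log(eb)+\omega$. Indeed, $|\mathcal D|\le(eb)^p$ and $N^2\lambda\le C\Psi\omega$.

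\begin{proof}[Proof of Theorem~\ref{thm:main}]
Phase $\epsilon$ uses at most $10\omega n\le C\Psi\omega^2/\epsilon^2$ evaluations. The active sets are nested on every sample path, and only active configurations are evaluated. So if phase $\epsilon$ starts well, each evaluation in it \emph{or in any later phase} costs at most $2\epsilon$.

Fix a dyadic $\epsilon_0\le1$. A phase $\epsilon>\epsilon_0$ that starts well costs at most $C\Psi\omega^2/\epsilon$. The event that it starts well and the next phase does not adds at most $6\delta\cdot2\epsilon T\le12\Psi/\epsilon$ to the expected regret. If phase $\epsilon_0$ starts well, the remaining cost is at most $2\epsilon_0T$, and it is zero when $2\epsilon_0<\Delta$. Writing $\omega_\epsilon$ for the value of $\omega$ in phase $\epsilon$, we obtain
\[
\E R_T\le C\Psi\sum_{\epsilon>\epsilon_0}\frac{\omega_\epsilon^2}{\epsilon}+2\epsilon_0T\,\one\{2\epsilon_0\ge\Delta\}.
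\]

If $T\le\Psi$, then $R_T\le2T\le2\sqrt{\Psi T}$. Otherwise let $\epsilon_0$ be the largest dyadic number not exceeding $\sqrt{\Psi/T}$. For $\epsilon=2^j\epsilon_0$ we have $\delta\ge4^{-j}$ and $\omega_\epsilon\le2j+1$. Since $\sum_j(2j+1)^22^{-j}<\infty$, this gives $\E R_T\le C\sqrt{\Psi T}$.

For the second bound, let $\epsilon_0\le1$ be the largest dyadic number with $2\epsilon_0<\Delta$. Because $\Psi\ge1$, every $\omega_\epsilon$ is at most $C\log(eT)$, and so $\E R_T\le C\Psi\log^2(eT)/\Delta$. Restoring the scale $\sigma+W$ completes the proof.
\end{proof}

\end{document}
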